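# Optimal multilevel simulation-based inference and the Hellinger–Kantorovich distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel neural simulation-based inference trains a density estimator on many cheap simulations and a few seed-matched pairs of cheap and expensive ones. It changes how the negative log-likelihood is estimated, but keeps it as the loss. We ask whether this is still the right loss, and show that in general it is not. For seed-matched simulations, the role of the Hellinger distance passes to the Hellinger–Kantorovich distance of unbalanced optimal transport, at a length scale fixed by the simulation design. We prove a finite-sample oracle inequality in this distance, with absolute constants and no assumption on the model. We also prove a two-level converse for every pair of distributions, and find the exact local minimax risk for any number of levels. The multilevel log-likelihood can miss the optimal variance by an arbitrarily large factor, even for a mixture of two Gaussians.

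## 1 Introduction

Simulation-based inference (SBI) is used when a model can be sampled but its likelihood cannot be evaluated. Neural likelihood estimation (NLE) fits a conditional density to simulated data and uses it in place of the likelihood. When the simulator is expensive, accuracy is limited by the number of runs one can afford.

Cheaper approximations of the simulator are often available. Hikida et al. (2025) exploit them through multilevel Monte Carlo (MLMC; Heinrich, 2001; Giles, 2008). Their method, ML-NLE, estimates the log-likelihood loss on the cheapest simulator and corrects it with pairs of runs that share a seed. They bound the variance of this estimate, with constants that depend on the smoothness of the network.

This leaves open whether the log-likelihood is the quantity one should estimate. Maximum likelihood is efficient for independent samples, where the noise in an estimating function is its variance. In a seed-matched difference, the noise comes from the gradient of that function. The classical argument no longer applies, and it is also unclear whether a telescoping sum extracts all the information in the pairs.

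In this paper, we settle both points in the worst case over low-fidelity simulators of a given accuracy. Suppose level $l$ uses $n_l$ samples and differs from level $l-1$ by about $\epsilon_l>0$. Put
$$\sigma=\sum_{l=1}^L\epsilon_l,\qquad \lambda=n_0\sum_{l=1}^L\frac{\epsilon_l^2}{n_l}.\tag{1}$$
The relevant metric is the Hellinger–Kantorovich (HK) distance at length scale $\sqrt\lambda$, applied after smoothing at scale $\sigma$. In this metric, one can select among any $M$ candidates with error $O(\sqrt{\log M/n_0})$ (Theorem 1). Together with the information in the high-fidelity runs alone, it determines which pairs of simulators can be told apart, up to an explicit rescaling of the accuracy (Theorem 2). The associated information matrix gives the exact minimax constant (Theorem 3). ML-NLE can attain this constant only under an eigenfunction condition (Theorem 4), which among smooth location families singles out the Gaussian.

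## 2 Background

We describe the sampling scheme and related work in Section 2.1, and the HK distance in Section 2.2.

### 2.1 Multilevel simulation-based inference

Let $\pi$ be a prior on a closed set $\Theta\subseteq\mathbb R^{d_\Theta}$, and let $G^0,\dots,G^L$ be generators of increasing fidelity with values in $\mathbb R^d$. A common parameter $\theta\sim\pi$ and seed $u$ give outputs $X^l=G^l_\theta(u)$, with increments $\Delta_l=X^l-X^{l-1}$. We call the law $\Pi$ of $(\theta,X^0,\dots,X^L)$ a *hierarchy*, and the law $P$ of $(\theta,X^L)$ its *target*. Every joint law with $\theta$-marginal $\pi$ arises from measurable generators.

All targets and candidates below have $\theta$-marginal $\pi$. We write $P^\theta$ for the conditional law given $\theta$, $Pf$ for $\int f\,dP$, and $\nabla$ for the gradient in $x$.

**The multilevel estimator.** The data are $n_0$ copies of $(\theta,X^0)$ and, for each $l\ge1$, $n_l$ copies of $(\theta,X^l,X^{l-1})$, all independent. Set $h_0[f]=f(\theta,X^0)$ and $h_l[f]=f(\theta,X^l)-f(\theta,X^{l-1})$. Then
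$$\widehat Pf=\sum_{l=0}^L\frac1{n_l}\sum_{i=1}^{n_l}h_{l,i}[f]$$
is unbiased for $Pf$. ML-NLE minimises $-\widehat P\log q_\phi$ over conditional densities $q_\phi(x\mid\theta)$.

**Related work.** The closest work concerns the sensitivity of estimators to noise. Li and Zhao (2023) introduced a Wasserstein analogue of the Cramér–Rao inequality, developed by Amari and Matsuda (2023) and García Trillos et al. (2025). Jaffe et al. (2026) define an HK information matrix and prove a Cramér–Rao bound on a combination of variance and sensitivity, for locally Lipschitz estimators based on one independent sample. Our matrix $J_\lambda$ is a conditional version of that notion, and the inequality $V_{\log}\succeq J_\lambda^{-1}$ in Theorem 4 is of their type.

In that work, sensitivity is a second criterion chosen by the statistician. Here the only criterion is estimation error, and the weight $\lambda$ is forced by the experiment. A variance–sensitivity bound can compare estimators built from $\widehat P$, but says nothing about other uses of the pairs. Our lower bounds cover all estimators, including transfer learning (Krouglova et al., 2025) and learned corrections from low to high fidelity. We know of no counterpart to the finite-sample Theorems 1 and 2 in this line of work.

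Efficiency with surrogate outcomes is classical when the joint law is fixed (Robins et al., 1994; see also Ji et al., 2025). Those bounds depend on the unknown coupling, whereas ours depend only on its accuracy. Theorem 1 follows the test-based approach of Le Cam (1973), Birgé (1983) and Baraud et al. (2017). Smoothing to reduce level variances appears in Giles et al. (2015).

### 2.2 The Hellinger–Kantorovich distance

Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and let $W_2$ be the quadratic Wasserstein distance. For a Lipschitz function $f$, put $[f]^2=f^2+\lambda|\nabla f|^2$, where $|\nabla f|$ is the local slope. A *subsolution* is a $C^1$ curve $(\xi_t)_{t\in[0,1]}$ of bounded Lipschitz functions on $\mathbb R^d$ with $\partial_t\xi_t+\frac14[\xi_t]^2\le0$. Define
$$\mathsf{HK}_\lambda^2(\mu,\nu)=\sup\{\nu\xi_1-\mu\xi_0:\ \xi\text{ a subsolution}\}.$$

This distance is due to Kondratyev et al. (2016), Chizat et al. (2018) and Liero et al. (2018). By Theorem 8.12 of the last paper, $\mathsf{HK}_\lambda$ is twice their distance for the ground metric $|x-y|/(2\sqrt\lambda)$. We use two facts from their Section 7.

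**(F1)** $\mathsf{HK}_\lambda$ is a metric and $\mathsf{HK}_\lambda\le W_2/\sqrt\lambda$. Moreover, $\mathsf{HK}_\lambda\to2H$ as $\lambda\to0$, and $\sqrt\lambda\,\mathsf{HK}_\lambda\to W_2$ as $\lambda\to\infty$.

**(F2)** There is a finite measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$, with marginals $\gamma_1\ll\mu$ and $\gamma_2\ll\nu$, such that
$$4H^2(\gamma_1,\mu)+4H^2(\gamma_2,\nu)+\frac1\lambda\int|x-y|^2d\gamma\le\mathsf{HK}_\lambda^2(\mu,\nu).$$

Fact (F2) is their entropy-transport formula (Theorem 7.20), combined with $a\log a-a+1\ge(\sqrt a-1)^2$ and $-\log\cos^2a\ge a^2$.

Let $K$ denote convolution in $x$ with $\mathcal N(0,\sigma^2\mathrm{Id})$. Our metric on targets is
$$D_{\sigma,\lambda}^2(P,Q)=\int\mathsf{HK}_\lambda^2(KP^\theta,KQ^\theta)\,\pi(d\theta).$$
We write $D$ when $\sigma$ and $\lambda$ are given by (1).

A *critic* is a function $\xi_t(\theta,x)$ that equals a fixed subsolution on each cell of a finite measurable partition of $\Theta$. Then
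$$D^2(P,Q)=\sup\{QK\xi_1-PK\xi_0:\ \xi\text{ a critic}\}.\tag{2}$$
Indeed, $\mathsf{HK}_\lambda^2$ is a supremum of continuous functions on a separable metrisable space, so countably many subsolutions suffice. Include zero among them, choose for each $\theta$ the best of the first $j$, and let $j\to\infty$ by monotone convergence.

## 3 Methodology

We give two replacements for the multilevel log-likelihood. Both use the same simulations as ML-NLE, and both are nonnegative.

**A critic loss for arbitrary candidates.** Let $\chi(y)=\operatorname{sgn}(y)\log(1+|y|+y^2/2)$ be the soft clipping function of Catoni (2012). For a critic $\xi$, define
$$\psi=2\int_0^1t(1-t)\,\xi_{(1+t)/3}\,dt,\qquad T[\xi]=\frac{99}{n_0}\sum_{l=0}^L\sum_{i=1}^{n_l}\chi\Big(\frac{n_0}{33\,n_l}\,h_{l,i}[K\psi]\Big).\tag{3}$$
Without clipping, $T[\xi]$ would be $3\widehat PK\psi$.

Given candidates $Q_1,\dots,Q_M$, use (2) to fix critics $\xi^{ij}$ with
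$$Q_jK\xi_1^{ij}-Q_iK\xi_0^{ij}\ge D^2(Q_i,Q_j)-1/n_0,\qquad\xi^{ii}=0.$$
The estimator $\widehat Q$ minimises
$$\ell_{\rm crit}(Q_i)=\max_j\big\{T[\xi^{ij}]-Q_iK\xi_0^{ij}\big\}.$$

**A moment loss for parametric models.** Let $P_\phi(d\theta,dx)=\pi(d\theta)q_\phi(x\mid\theta)dx$. Write $C_c^\infty$ for $C_c^\infty(\mathbb R^{d_\Theta+d})$. Fix $g_1,g_2,\ldots\in C_c^\infty$ whose span is dense in that space for the norm $\|g\|_\infty+\|\nabla g\|_\infty$. Discard any $g_j$ that equals a linear combination of its predecessors $\pi\otimes dx$-almost everywhere.

For $g=(g_1,\dots,g_m)^\top$, let $\nabla g$ be the $d\times m$ matrix of gradients. Let $\widehat\Omega$ be the average of $gg^\top+\lambda\nabla g^\top\nabla g$ over the level-0 sample. The estimator $\hat\phi_m$ minimises
$$\ell_m(\phi)=(\widehat Pg-P_\phi g)^\top\widehat\Omega^{-1}(\widehat Pg-P_\phi g),$$
with a pseudo-inverse if needed. This is the generalised method of moments (Hansen, 1982), with the kind of weight used in the Sobolev–Fisher discrepancy of Mroueh and Rigotti (2020).

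**Computational cost.** Neither loss needs further simulator calls, but both need expectations under the fitted model. The critic loss also involves $M^2$ transport problems, so we use it as a statistical benchmark.

## 4 Theory

We begin with a guarantee that holds for all sample sizes.

**Theorem 1.** *Suppose $|\Delta_l|\le\epsilon_l$ almost surely for $l=1,\dots,L$. For any target $P$, any candidates $Q_1,\dots,Q_M$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$D(P,\widehat Q)\le4\min_iD(P,Q_i)+15\sqrt{\frac{\log(2M^2/\delta)}{n_0}}.$$

The proof is in Appendix A.1. The constants do not depend on the dimension or the number of levels. The candidates need not be smooth, have densities or contain the target. If they form a net of a class of networks, the regularity of the networks enters only through $\log M$.

By (F1), the bound has two familiar limits. As the $\epsilon_l$ tend to zero, it becomes the Hellinger oracle inequality for $n_0$ exact samples. After multiplying by $\sqrt\lambda$ and letting $n_0\to\infty$, the metric becomes a smoothed Wasserstein distance, and the error term is of order $(\log M\sum_l\epsilon_l^2/n_l)^{1/2}$.

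Our second result is a converse for every pair of targets. Take $L=1$, and let $\mathcal C_\epsilon$ be the class of hierarchies with
$$\mathbb E(|\Delta_1|-\epsilon)_+^2\le\epsilon^2/n_1.$$
This is the assumption of Theorem 1, up to a remainder of the size of the Monte Carlo error. Define
$$\mathcal I_\epsilon(P,Q)=n_1H^2(P,Q)+n_0\,D^2_{\epsilon,\;n_0\epsilon^2/n_1}(P,Q).$$

**Theorem 2.** *Let $P,Q$ be any two targets, let $\delta\in(0,1)$, and put $\kappa=3\sqrt{d+\log n_1}$.*

*(a) If $\mathcal I_\epsilon(P,Q)\ge750\log(8/\delta)$, some test of $P$ against $Q$ has both error probabilities at most $\delta$, uniformly over $\mathcal C_\epsilon$.*

*(b) If $\mathcal I_{\epsilon/\kappa}(P,Q)\le1/16$, there are hierarchies in $\mathcal C_\epsilon$ with targets $P$ and $Q$ for which the two error probabilities of every test sum to at least $1/2$.*

The proof is in Appendix A.2. With one simulator, testing is governed by $n_1H^2$. The second term of $\mathcal I$ therefore measures what the cheap simulator and seed-matching add, up to the factor $\kappa$ in the accuracy.

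We now turn to exact constants. Fix $\phi_0$ and write $P=P_{\phi_0}$ and $q=q_{\phi_0}$. Let $s$ be the score in $\phi$ and $I=P[ss^\top]$ the Fisher information. Let $\mathbb H$ be the space of $f\in L^2(P)$ with a weak $x$-gradient in $L^2(P)$. For vectors of such functions, set
$$\mathcal E(f,g)=P[fg^\top+\lambda\nabla f^\top\nabla g].$$
The *smoothed score* $s_\lambda$ and its information matrix are defined by
$$\mathcal E(g,s_\lambda)=P[gs^\top]\quad\text{for all }g\in\mathbb H,\qquad J_\lambda=\mathcal E(s_\lambda,s_\lambda).\tag{4}$$
Equivalently, $s_\lambda=(1+\lambda A)^{-1}s$, where $Af=-q^{-1}\operatorname{div}(q\nabla f)$ is the self-adjoint Langevin operator with form domain $\mathbb H$. The resolvent is injective, so $J_\lambda$ is nonsingular whenever $I$ is.

**Theorem 3.** *Assume the following.*

*(A1) $\Phi\subset\mathbb R^k$ is compact with $\phi_0$ in its interior. The map $\phi\mapsto P_\phi$ is injective, weakly continuous, and differentiable in quadratic mean at $\phi_0$ with $I\succ0$. The density $q$ is positive and continuous on $\Theta\times\mathbb R^d$.*

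*(A2) The hierarchy belongs to $\mathcal H(\phi)$, the class with target $P_\phi$ and*
$$\mathbb E[\Delta_l\Delta_l^\top\mid\theta,X^L]\preceq\epsilon_l^2\,\mathrm{Id},\qquad\mathbb E|\Delta_l|^4\le4d^2\epsilon_l^4,\qquad l=1,\dots,L.$$

*(A3) Along a sequence of designs indexed by $n$, $L$ is fixed, $n_l\to\infty$ and $n_l/n_0\to0$ for $l\ge1$, and $\lambda_n:=n_0\sum_l\epsilon_l^2/n_l\to\lambda\in(0,\infty)$.*

*For a bounded, continuous, symmetric and quasi-convex loss $w\ge0$, let*
$$\mathcal R(\hat\phi)=\lim_{c\to\infty}\limsup_n\ \sup_{|\phi-\phi_0|\le c/\sqrt{n_0}}\ \sup_{\Pi\in\mathcal H(\phi)}\mathbb E\,w\big(\sqrt{n_0}(\hat\phi-\phi)\big).$$
*Then, with the infimum taken over all estimator sequences,*
$$\inf_{\hat\phi}\mathcal R(\hat\phi)=\lim_{m\to\infty}\mathcal R(\hat\phi_m)=\mathbb E\,w\big(\mathcal N(0,J_\lambda^{-1})\big).$$

The proof is in Appendix A.3. Assumption (A1) requires no derivative in $x$. Assumption (A2) holds if $|\Delta_l|\le\epsilon_l$, and also allows Gaussian increments. Assumption (A3) describes the regime of large multilevel savings, with level 0 and the corrections contributing comparable noise. It implies $\sigma\to0$.

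Since $\hat\phi_m$ uses the pairs only through $\widehat P$, the telescoping sum loses nothing, even in the constant. Any loss comes from the function to which it is applied.

**Theorem 4.** *Assume (A1), (A3) and the following.*

*(A4) $\log q_\phi(x\mid\theta)$ is $C^3$ in $(\phi,x)$. Its derivatives of orders zero to three are bounded by a polynomial in $|\theta|+|x|$, uniformly in $\phi$, and $P$ has moments of all orders.*

*Let the target be $P$ and let $X^{l-1}=X^l+\epsilon_lZ_l$, with standard Gaussian $Z_l$ independent of each other and of $(\theta,X^L)$. Then the ML-NLE minimiser satisfies*
$$\sqrt{n_0}(\hat\phi-\phi_0)\Rightarrow\mathcal N(0,V_{\log}),\qquad V_{\log}=I^{-1}\mathcal E(s,s)I^{-1}\succeq J_\lambda^{-1}.$$
*Equality holds if and only if $\operatorname{span}(s_1,\dots,s_k)$ is spanned by eigenfunctions of $A$.*

The proof is in Appendix A.4. The eigenfunction condition does not involve $\lambda$, so no allocation of samples within (A3) makes an inefficient model efficient.

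## 5 Examples

### 5.1 Location families: only the Gaussian is efficient

Let $q_\phi(x\mid\theta)=f(x-\theta-\phi)$ satisfy (A1) and (A4), with $k=d_\Theta=d$. Then $V_{\log}=J_\lambda^{-1}$ exactly when $f$ is Gaussian.

To see this, put $y=x-\theta-\phi_0$, so that $s=-\nabla\log f(y)$. Integration by parts gives $Ay=s$ coordinatewise. The scores are thus in the range of $A$, and orthogonal to its kernel. If their span is spanned by eigenfunctions, $A$ is invertible on it, so $A(y-Cs)=0$ for some matrix $C$. Hence $\nabla(y-Cs)=0$, which makes the Hessian of $\log f$ constant. Conversely, a Gaussian with covariance $\Sigma$ has $As=\Sigma^{-1}s$.

### 5.2 A Gaussian mixture: unbounded inefficiency

Let $\Theta$ be a point and take
$$q_\phi=(1-\phi)\,\mathcal N(0,1)+\phi\,\mathcal N(0,a^2),\qquad\Phi=[\tfrac14,\tfrac34],\quad\phi_0=\tfrac12,\quad0<a\le\tfrac13.$$
This is a simple case of the two-component mixtures that Hikida et al. fit to the toggle-switch simulator. It satisfies (A1) and (A4), and
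$$J_\lambda^{-1}\le2+3\lambda,\qquad V_{\log}\ge\frac{\lambda}{100\,a\sqrt{\log(1/a)}}.$$

For the first bound, take $g=x^2$ in (4). Cauchy–Schwarz gives
$$(1-a^2)^2\le\big(\tfrac32(1+a^4)+2\lambda(1+a^2)\big)J_\lambda.$$

For the second, $|s|\le2$ gives $I\le4$. The score is at least 1 at the origin. It vanishes at the points $\pm x_a$ where the components cross, and $x_a\le1.5\,a\sqrt{\log(1/a)}\le1$. Since $q\ge0.12$ on $[-1,1]$, we get $P[s'^2]\ge0.24/x_a$. Now use $V_{\log}\ge\lambda P[s'^2]/16$.

The ratio of the two variances is therefore unbounded as $a\to0$.

### 5.3 The Laplace family: an explicit optimum

For $q_\phi(x)=\frac12e^{-|x-\phi|}$ and $\phi_0=0$, the score $\operatorname{sgn}x$ is not in $\mathbb H$, but Theorem 3 still applies. Substitution in $(1+\lambda A)s_\lambda=s$ gives
$$s_\lambda(x)=\operatorname{sgn}(x)\big(1-e^{-|x|/r}\big),\qquad J_\lambda^{-1}=1+r,\qquad r=\tfrac12\big(\lambda+\sqrt{\lambda^2+4\lambda}\big).$$
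As cheap simulations become plentiful, the optimal estimating function moves from that of the median to that of the mean.

## 6 Conclusion

Seed-matching changes the geometry of density estimation. The HK distance controls both finite-sample error and asymptotic efficiency. The optimal estimating function is the score smoothed by the resolvent of the model's Langevin operator.

The results have limitations. We measure fidelity by pathwise or conditional bounds, which neither imply nor follow from the Sobolev bounds of Hikida et al., and we take the $\epsilon_l$ as known. The lower bounds are worst-case, so a hierarchy with a predictable discrepancy may allow smaller error. Theorem 2 is restricted to two levels, and we do not know whether $\kappa$ can be made constant. Theorem 4 concerns the exact minimiser of the ML-NLE loss, without gradient adjustment. We have not treated posterior estimation with an unknown data marginal, or tested the losses on large networks.

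# Supplemental Material

## A Proofs of the theoretical results

### A.1 Proof of Theorem 1

We first establish a deviation bound for $T[\xi]$, and then compare the losses of the candidates.

If $\xi$ is a critic and $0\le a<b\le1$, then $(b-a)\xi_{a+(b-a)t}$ is also a critic. By (2), for any targets $R,R'$,
$$R'K\xi_b-RK\xi_a\le D^2(R,R')/(b-a).\tag{5}$$

**Averaging the critic.** Put $\zeta_t=\frac13\xi_{(1+t)/3}$, which is a critic, and $\omega(t)=t^2(3-2t)$. The function in (3) is $\psi=\int_0^1\zeta_t\,\omega'(t)\,dt$. We have
$$\int_0^1\frac{\omega'^2}{\omega}\,dt=36\int_0^1\frac{(1-t)^2}{3-2t}\,dt\le6.$$
The Minkowski and Cauchy–Schwarz inequalities give, for almost every $x$,
$$[\psi]^2\le6\int_0^1\omega\,[\zeta_t]^2dt\le-24\int_0^1\omega\,\partial_t\zeta_t\,dt=24(\psi-\zeta_1).$$
The same argument with weight $1-\omega(t)=\omega(1-t)$ gives $[\psi]^2\le24(\zeta_0-\psi)$. Therefore
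$$\tfrac13\xi_{2/3}+\tfrac1{24}[\psi]^2\le\psi\le\tfrac13\xi_{1/3}-\tfrac1{24}[\psi]^2.\tag{6}$$

**Bounding the level terms.** For a bounded scalar or vector function $g$, Cauchy–Schwarz applied to the ratio of two Gaussian densities gives
$$|Kg(x)|^2\le e^{|x-y|^2/\sigma^2}K(|g|^2)(y).$$
This is the Gaussian case of the Harnack inequality of Wang (1997).

Every point of the polygon through $X^0,\dots,X^L$ lies within $\sigma$ of $X^L$, and $\nabla K\psi=K\nabla\psi$. Hence
$$h_0[K\psi]^2\le e\,K(\psi^2)(\theta,X^L),\qquad h_l[K\psi]^2\le e\,\epsilon_l^2\,K(|\nabla\psi|^2)(\theta,X^L).$$
By the definition of $\lambda$,
$$\sum_{l=0}^L\frac{n_0}{n_l}\,\mathbb E\,h_l[K\psi]^2\le e\,PK([\psi]^2).\tag{7}$$

**Deviation bound.** We have $e^{\pm\chi(y)}\le1\pm y+y^2/2$, because the product of the two right-hand sides is at least 1. Independence, telescoping and (7) give
$$\log\mathbb E\exp\Big(\pm\frac{n_0}{99}T[\xi]\Big)\le\frac{n_0}{33}\,PK\Big(\pm\psi+\frac e{66}[\psi]^2\Big).$$
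Since $e/66<1/24$, we can apply (6). By Markov's inequality, with probability at least $1-2e^{-y}$,
$$PK\xi_{2/3}-\eta\le T[\xi]\le PK\xi_{1/3}+\eta,\qquad\eta=99y/n_0.\tag{8}$$

**Comparing candidates.** Take $y=\log(2M^2/\delta)$. Then (8) holds for all $\xi^{ij}$ with probability at least $1-\delta$, and we work on this event. Let $Q_*$ be a candidate closest to $P$, at distance $D_*$.

By (8) and (5) on $[0,\frac13]$, we have $\ell_{\rm crit}(Q_*)\le3D_*^2+\eta$. For any $i$, (8) and (5) on $[\frac23,1]$ give
$$\ell_{\rm crit}(Q_i)\ge PK\xi^{i*}_{2/3}-Q_iK\xi^{i*}_0-\eta\ge D^2(Q_i,Q_*)-\frac1{n_0}-3D_*^2-\eta.$$
Since $\widehat Q$ minimises the loss and $y\ge\log2$,
$$D^2(\widehat Q,Q_*)\le6D_*^2+200y/n_0.$$
The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 2

**(a)** Put $y=\log(8/\delta)>2$. One of the two terms of $\mathcal I_\epsilon$ is at least $375y$. If it is the first, the likelihood ratio test on the $n_1$ copies of $(\theta,X^1)$ has errors at most $(1-H^2/2)^{n_1}\le\delta$.

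Otherwise, replace each $X^1$ by its projection onto the ball of radius $\epsilon$ about the matched $X^0$. The new hierarchy satisfies the assumption of Theorem 1. By (F1), the squared $D$-distance between its target and the true target is at most $\epsilon^2/(n_1\lambda)=1/n_0$.

Apply Theorem 1 with candidates $P$ and $Q$. With probability at least $1-\delta$, the distance from the selected candidate to the true target is at most
$$(5+15\sqrt y)/\sqrt{n_0}\le19\sqrt{y/n_0}<D(P,Q).$$
The selection is therefore correct.

**(b)** In this part, $\sigma=\epsilon/\kappa$, $\lambda=n_0\sigma^2/n_1$, $D=D_{\sigma,\lambda}(P,Q)$ and $\mathcal I=\mathcal I_\sigma(P,Q)$. We hide the transport part of the HK distance in the discrepancy between the simulators.

**A transport step.** For each $\theta$, take $\gamma$ from (F2) with $\mu=KP^\theta$ and $\nu=KQ^\theta$. The admissible pairs $(\theta,\gamma)$ form a Borel set with nonempty sections, so $\gamma$ can be chosen measurably outside a $\pi$-null set. Write $\gamma(dx,dy)=\gamma_2(dy)\Gamma(y,dx)$ and $B=\{d\gamma_2/d\nu\ge1/4\}$.

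Given $V\sim\nu$, draw $W\sim\Gamma(V,\cdot)$ if $V\in B$, and set $W=V$ otherwise. Then
$$\mathbb E[|W-V|^2\mid\theta]\le4\int|x-y|^2d\gamma\le4\lambda\,\mathsf{HK}_\lambda^2(\mu,\nu).\tag{9}$$

The law of $W$ is $R=(1_B\nu)\Gamma+1_{B^c}\nu$, while $\gamma_1=(1_B\gamma_2)\Gamma+(1_{B^c}\gamma_2)\Gamma$. The functional $H^2$ is subadditive, contracts under Markov kernels, and is at most the sum of the two masses. On $B^c$ we have $(1-\sqrt{d\gamma_2/d\nu})^2\ge1/4$. Hence
$$H^2(R,\gamma_1)\le H^2(1_B\nu,1_B\gamma_2)+\tfrac54\nu(B^c)\le5H^2(\nu,\gamma_2).$$
The triangle inequality, Cauchy–Schwarz and (F2) now give
$$H^2(R,\mu)\le6\big(H^2(\nu,\gamma_2)+H^2(\gamma_1,\mu)\big)\le\tfrac32\mathsf{HK}_\lambda^2(\mu,\nu).\tag{10}$$

**The two hierarchies.** Let $Z,Z'$ be independent standard Gaussians, and put $V=X^1+\sigma Z$.

- Under $\Pi$, take $(\theta,X^1)\sim P$ and $X^0=V+\sigma Z'$.
- Under $\Pi'$, take $(\theta,X^1)\sim Q$ and $X^0=W+\sigma Z'$, with $W$ obtained from $V$ as above.

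By (10), the level-0 laws are at squared Hellinger distance at most $\frac32D^2$.

For level 1, consider the intermediate law with $(\theta,X^1)\sim Q$ and $X^0=V+\sigma Z'$. Its Hellinger distance from $\Pi$ is $H(P,Q)$. To compare it with $\Pi'$, condition on $(\theta,X^1,V,W)$ and use
$$H^2\big(\mathcal N(V,\sigma^2\mathrm{Id}),\mathcal N(W,\sigma^2\mathrm{Id})\big)\le|W-V|^2/(4\sigma^2).$$
By (9), the squared distance is at most $n_0D^2/n_1$. Thus $n_1H^2(\Pi,\Pi')\le2\mathcal I$.

The full data laws are consequently at squared Hellinger distance at most $\frac72\mathcal I<\frac14$. Their total variation distance is at most $\frac12$.

**Membership in $\mathcal C_\epsilon$.** In both hierarchies, $|\Delta_1|\le\sqrt2\sigma|Z''|+|W-V|$, where $Z''$ is standard Gaussian and the last term is absent under $\Pi$. By (9), that term has $L^2$ norm at most $\sigma/(2\sqrt{n_1})$.

Our choice of $\kappa$ gives $\epsilon\ge\sqrt2\sigma(\sqrt d+\sqrt{2\log n_1})$. Integrating the tail bound $\Pr(|Z''|>\sqrt d+t)\le e^{-t^2/2}$ yields
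$$\mathbb E(\sqrt2\sigma|Z''|-\epsilon)_+^2\le4\sigma^2/n_1.$$
Hence $\|(|\Delta_1|-\epsilon)_+\|_{L^2}\le2.5\,\sigma/\sqrt{n_1}\le\epsilon/\sqrt{n_1}$. ∎

### A.3 Proof of Theorem 3

For the lower bound, we build a submodel whose information is nearly at most $J_\lambda$. In it, part of the change in the target is cancelled at level 0 by a small drift in the increments.

**Step 1: splitting the score.** Let $\mathcal B$ be the space of vector fields $b=F/q$ with components $F_j\in C_c^\infty$, and put $\nabla^*b=-q^{-1}\operatorname{div}F$. By (A1), both $b$ and $\nabla^*b$ are bounded.

Give $L^2(P)\times L^2(P;\mathbb R^d)$ the squared norm $P[a^2+|b|^2/\lambda]$. By the definition of the weak gradient,
$$\{(-\nabla^*b,b):b\in\mathcal B\}^\perp=\{(g,\lambda\nabla g):g\in\mathbb H\}.$$
By (4), each of the $k$ components of $(s_\lambda-s,\lambda\nabla s_\lambda)$ is orthogonal to the right-hand side. It is therefore a limit of pairs $(-\nabla^*b,b)$. So there are $d\times k$ matrix fields $b$, with columns in $\mathcal B$, for which
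$$J(b)=P\big[(s-\nabla^*b)(s-\nabla^*b)^\top+\lambda^{-1}b^\top b\big]$$
is arbitrarily close to $J_\lambda$.

**Step 2: the submodel.** Fix $\eta>0$. Choose a smooth, even, positive density $\rho$ on $\mathbb R^d$ with identity covariance and $\int|z|^4\rho\le4d^2$, such that $r=-\nabla\log\rho$ is bounded and $\int rr^\top\rho\preceq(1+\eta)\mathrm{Id}$.

A product of densities proportional to $\exp(-R\sqrt{R^2+z^2})$, rescaled to unit variance, works for large $R$. Indeed, before rescaling, the logarithmic derivative is bounded by $\min(R,|z|)$, and the moments tend to those of a standard Gaussian.

Put $\beta_l=n_0\epsilon_l^2/(n_l\lambda_n)$, so that
$$\sum_{l=1}^L\beta_l=1,\qquad\sum_{l=1}^L\frac{n_l\beta_l^2}{\epsilon_l^2}=\frac{n_0}{\lambda_n}.\tag{11}$$
For fixed $v\in\mathbb R^k$, set $t=v/\sqrt{n_0}$. Define $\Pi_t$ by drawing $(\theta,X^L)\sim P_{\phi_0+t}$ and setting $X^{l-1}=X^l+\epsilon_lZ_l$, where $(Z_1,\dots,Z_L)$ has conditional density
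$$(1-t^\top U)\prod_l\rho(z_l),\qquad U=\sum_{l=1}^L\frac{\beta_l}{\epsilon_l}\,b(\theta,X^L)^\top r(z_l).$$

By (11) and (A3), $\|U\|_\infty=o(\sqrt{n_0})$, so this density is positive for large $n$. Since $U$ is odd in $(z_1,\dots,z_L)$, it changes neither the total mass nor any even moment. Hence $\Pi_t\in\mathcal H(\phi_0+t)$.

**Step 3: linearisation.** Choose $P$-centred truncations $s^{(n)}\to s$ in $L^2(P)$ with $\|s^{(n)}\|_\infty=o(\sqrt{n_0})$. Differentiability in quadratic mean gives
$$H\big(P_{\phi_0+t},(1+t^\top s^{(n)})P\big)=o(n_0^{-1/2}).$$
The cross term $(t^\top s^{(n)})(t^\top U)$ also has $L^2(\Pi_0)$ norm $o(n_0^{-1/2})$. Thus $\Pi_t$ is within Hellinger distance $o(n_0^{-1/2})$ of the law with density $1+t^\top(s^{(n)}-U)$ relative to $\Pi_0$.

There are $O(n_0)$ observations, so using this law instead changes the data distribution by $o(1)$ in total variation. A level-$l$ observation then has likelihood ratio $1+t^\top S_l$, where $S_l$ is the $\Pi_0$-conditional expectation of $s^{(n)}-U$ given that observation.

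**Step 4: the information.** For $l\ge1$, the observation is equivalent to $(\theta,X^l,Z_l)$. For $l=0$, it is $(\theta,X^0)$. In both cases $X^l=X^L+\sum_{j>l}\epsilon_jZ_j$.

Let $g$ be a smooth, compactly supported function of these variables, and let $j>l$. Integrating by parts in $Z_j$ and then in $X^L$ gives, under $\Pi_0$,
$$\epsilon_j^{-1}\,\mathbb E[g\,b^\top r(Z_j)]=\mathbb E[b^\top\nabla g]=\mathbb E[g\,\nabla^*b].$$
Here $b$ and $\nabla^*b$ are evaluated at $(\theta,X^L)$. The terms of $U$ with $j<l$ have conditional mean zero. Consequently,
$$S_0=\mathbb E[s^{(n)}-\nabla^*b\mid\theta,X^0],$$
and for $l\ge1$,
$$S_l=\mathbb E\Big[s^{(n)}-\sum_{j>l}\beta_j\nabla^*b\ \Big|\ \theta,X^l\Big]-\frac{\beta_l}{\epsilon_l}\,\mathbb E[b\mid\theta,X^l]^\top r(Z_l).$$

The two terms of $S_l$ are orthogonal, and the first is bounded in $L^2$. Jensen's inequality, (11) and $n_l/n_0\to0$ yield
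$$\Gamma_n:=\sum_{l=0}^L\frac{n_l}{n_0}\,\mathbb E[S_lS_l^\top]\preceq(1+\eta)J(b)+o(1).$$

**Step 5: the lower bound.** Fix $J'\succ J_\lambda$, and choose $b$ and $\eta$ so that $\Gamma_n\preceq J'$ for large $n$. Give the estimator an additional independent observation from $\mathcal N((J'-\Gamma_n)v,\,J'-\Gamma_n)$, which it is free to ignore.

The summands $S_{l,i}/\sqrt{n_0}$ are independent, centred and uniformly $o(1)$, with bounded total variance. A Taylor expansion and the Lindeberg theorem show that the log-likelihood ratio under $v=0$ is
$$v^\top\Xi_n-\tfrac12v^\top J'v+o_P(1),\qquad\Xi_n\Rightarrow\mathcal N(0,J').$$
Under such an expansion, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator sequence $\hat v_n$ satisfies
$$\sup_{F\subset\mathbb R^k\text{ finite}}\ \liminf_n\ \max_{v\in F}\ \mathbb E_v\,w(\hat v_n-v)\ge\mathbb E\,w(\mathcal N(0,J'^{-1})).$$
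Apply this to $\hat v_n=\sqrt{n_0}(\hat\phi-\phi_0)$. The approximation in Step 3 does not affect the limit because $w$ is bounded. Letting $J'\to J_\lambda$ proves the lower bound.

**Step 6: approximation and identification.** The space $C_c^\infty$ is dense in $\mathbb H$. To see this, first multiply by a smooth cutoff. On compact sets $q$ is bounded above and below, so mollification in $x$ converges in $\mathbb H$. For a fixed mollifier, it then suffices to approximate in $L^2(\pi\otimes dx)$ before mollifying.

For $g=(g_1,\dots,g_m)^\top$, put $\Omega=\mathcal E(g,g)$, $B=P[gs^\top]$ and $J^{(m)}=B^\top\Omega^{-1}B$. By (4), $J^{(m)}$ is the Gram matrix of the $\mathcal E$-projection of $s_\lambda$ onto the span of $g$. Hence $J^{(m)}\to J_\lambda$.

The map $\phi\mapsto P_\phi g$ has derivative $B$ at $\phi_0$, and $B$ has full column rank for some $m_0$. Thus
$$|P_\phi g-Pg|\ge c_0|\phi-\phi_0|\tag{12}$$
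on a fixed open neighbourhood of $\phi_0$, for all $m\ge m_0$ and some $c_0>0$. The rest of $\Phi$ is compact, and is covered by the open sets $\{\phi:P_\phi g_j\ne Pg_j\}$. So for large $m$, (12) holds on all of $\Phi$ after decreasing $c_0$.

**Step 7: the upper bound.** Fix such an $m$. Take any $\phi_n=\phi_0+O(n_0^{-1/2})$ and any $\Pi_n\in\mathcal H(\phi_n)$. The law of $(\theta,X^0)$ tends weakly to $P$, so $\widehat\Omega\to\Omega$ in probability. For $l\ge1$, Taylor's theorem and the fourth-moment bound give
$$h_l[g]/\epsilon_l=\nabla g(\theta,X^L)^\top\Delta_l/\epsilon_l+O_{L^2}(\sigma).\tag{13}$$

By (A2), the left-hand side has bounded fourth moments and covariance at most $P[\nabla g^\top\nabla g]+o(1)$. Apply the Lyapunov theorem to each level. Every subsequence then has a further subsequence along which
$$\sqrt{n_0}(\widehat Pg-P_{\phi_n}g)\Rightarrow\mathcal N(0,\Sigma)\quad\text{for some }\Sigma\preceq\Omega.$$

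From $\ell_m(\hat\phi_m)\le\ell_m(\phi_0)$ and (12), we get $\hat\phi_m-\phi_0=O_P(n_0^{-1/2})$. Linearising $P_\phi g$ in the quadratic loss gives
$$\sqrt{n_0}(\hat\phi_m-\phi_n)=(J^{(m)})^{-1}B^\top\Omega^{-1}\sqrt{n_0}(\widehat Pg-P_{\phi_n}g)+o_P(1).$$
Each subsequential limit is a centred Gaussian with covariance at most $(J^{(m)})^{-1}$. By Anderson's lemma,
$$\mathcal R(\hat\phi_m)\le\mathbb E\,w\big(\mathcal N(0,(J^{(m)})^{-1})\big).$$
Letting $m\to\infty$ completes the proof. ∎

### A.4 Proof of Theorem 4

Let $f_\phi$ be $\log q_\phi$ or an entry of its Hessian in $\phi$. By (A4) and the mean value theorem, $\widehat Pf_\phi$ differs by $O_P(\sigma)$, uniformly in $\phi$, from the average of $f_\phi(\theta,X^L)$ over the level-0 draws. The uniform law of large numbers gives
$$\sup_\phi|\widehat Pf_\phi-Pf_\phi|\to0\quad\text{in probability}.$$

By (A1), the minimiser is therefore consistent. The limiting Hessian of the loss at $\phi_0$ is $I$, by differentiability in quadratic mean and the square-integrable envelope in (A4); see the proof of Theorem 5.39 in van der Vaart (1998). Expanding the first-order condition gives
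$$\sqrt{n_0}(\hat\phi-\phi_0)=(I+o_P(1))^{-1}\sqrt{n_0}\,\widehat Ps.$$

For this hierarchy, (A4) gives (13) with $g=s$, and $\mathbb E[\Delta_l\Delta_l^\top\mid\theta,X^L]=\epsilon_l^2\mathrm{Id}$. Hence $\sqrt{n_0}\,\widehat Ps\Rightarrow\mathcal N(0,\mathcal E(s,s))$, which proves the limit law.

By (4), $\mathcal E(s,s_\lambda)=I$. With $f=I^{-1}s-J_\lambda^{-1}s_\lambda$, we obtain
$$V_{\log}-J_\lambda^{-1}=\mathcal E(f,f)\succeq0.$$
If $f=0$, the span of the scores is invariant under $(1+\lambda A)^{-1}$. Conversely, if $s_\lambda=Cs$ for a matrix $C$, then $J_\lambda=P[s_\lambda s^\top]=CI$, and so $f=0$. Finally, the resolvent is self-adjoint and injective. A finite-dimensional space is therefore invariant under it exactly when it is spanned by eigenfunctions of $A$. ∎
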